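# The Price of Fine-Tuning in Multi-Party Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Shen, Shen, Tang and Yang showed that competitors with quasi-monotone valuations can be paid and charged so that they pool their data truthfully. In their model, an agent who withholds data cannot use it to improve the model he receives. We show that this assumption cannot be weakened at all unless the value of data is restricted, and we determine what is lost without it.

Suppose that each agent holds at most $m$ units of data, that a withheld unit is worth $\lambda$ pooled units in fine-tuning, and that at least a fraction $g\in(0,1)$ of private gains is market growth. We ask what share of the gains from collaboration a randomized, truthful, individually rational and weakly budget-balanced mechanism can guarantee, in the worst case over quasi-monotone markets. The share is $1$ at $\lambda=0$ and $\Theta(m^{-\ln g/\ln\lambda})$ for $0<\lambda\le g$. For $\lambda>g$ it is exponentially small in $m$, with rate exactly $\mathrm{KL}(\lambda\|g)/\lambda$. For $\lambda=1$ we also find the exact share when the value of data has diminishing-returns ratio $\rho$. It equals $1$ if and only if $\rho\ge 1-g$.

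## 1 Introduction

Competing firms can train a better model together than alone, but each would like its rivals to benefit as little as possible. Chen et al. [1] study this tension as a mechanism design problem in which agents can hide data but cannot invent it. For quasi-monotone valuations, they prove that the *maximal exploitation payment* (MEP) is truthful for every increasing learning curve. They also observe in simulations that the existence of an efficient, budget-balanced mechanism depends on the growth of the market and on the disparity of the datasets.

In their model, an agent who hides data must choose between the platform's model and his own. A firm can often do better, by fine-tuning the platform's model on the hidden data. It then keeps part of the value of that data and denies all of it to its rivals.

We ask how much of the result of [1] survives. Let $\lambda\in[0,1]$ be the efficiency of fine-tuning, $g\in(0,1)$ the market growth rate, and $m$ the data disparity. Put
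$$b=1-g,\qquad c=\frac{\ln g}{\ln\lambda},\qquad I=\frac{\mathrm{KL}(\lambda\|g)}{\lambda}=\ln\frac{\lambda}{g}+\frac{1-\lambda}{\lambda}\ln\frac{1-\lambda}{b},$$
where $c$ is used for $0<\lambda<1$, and $I=\ln(1/g)$ at $\lambda=1$. For any number $n\ge2$ of agents, the best worst-case share of the gains from collaboration in quasi-monotone markets is as follows.

| Fine-tuning efficiency | Best guarantee |
|---|---|
| $\lambda=0$ (the setting of [1]) | $1$ |
| $0<\lambda\le g$ | $\Theta(m^{-c})$ |
| $g<\lambda<1$ | $\exp(-Im+O(\sqrt m))$ |
| $\lambda=1$ | exactly $g^m$ |

Hidden constants depend only on $\lambda$ and $g$. Our contributions are these:

- We give randomized mechanisms that attain the table. They degrade the shared model by a random amount, and their allocation rules do not depend on the learning curve.
- We prove matching lower bounds. In particular, arbitrarily weak fine-tuning and arbitrarily weak competition together rule out every constant guarantee, even in symmetric markets.
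- The hard instances have sharply increasing returns to data, and this is necessary. With diminishing-returns ratio $\rho>0$, the share $\min\{1,\rho/b\}^{b/g}$ is attainable for every $m$. For $\lambda=1$ we give the exact optimum for all $\rho$, $g$ and $m$.

### 1.1 Related Works

The model, MEP, and the use of chains of incentive constraints to bound payments come from [1]. The closest later work is by Colin-Mourre, Garrido-Lucero and Loiseau [2]. They let firms combine withheld and received data, which is our case $\lambda=1$. For a market-share model with a concave learning curve, they give a strategyproof, Pareto-optimal contract without money. Their valuations differ from ours, and neither result implies the other.

Kong, Li and Zhou [3] point to fine-tuning as a way to free-ride, and study concave curves with costly data. Exchange among competitors is also studied in [4, 5, 6]. Among these, [5] shows that its stable exchange protocols, which use no money, cannot always elicit endowments truthfully. We know of no earlier tight welfare bounds for fine-tuning agents with transfers and non-concave curves.

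Several of our tools have precedents. Degraded models serve as rewards in [7]. Krähmer and Strausz [8] characterize incentive compatibility when misreports go in one direction. Conflicts between information rents and budget balance go back to [9, 10], and rationing by lottery under adverse selection appears in [10]. The diminishing-returns ratio is borrowed from non-submodular optimization [11]. Our central inequality has the form of a betting inequality, and our two hard curves resemble bold and timid play in Dubins and Savage [12].

## 2 Preliminaries

### 2.1 Valid Data Size and Fine-Tuning

There are $n\ge2$ agents. The private *type* of agent $i$ is his valid data size $t_i\in\{0,1,\dots,m\}$. We call $m$ the *data disparity*, as in the discretized model of [1]. An agent either stays out or reports and contributes an integer $s_i\le t_i$.

Training on $y$ units gives quality $Q(y)$, where $Q$ is continuous and strictly increasing. We call $y$ the *size* of the model. If the reports sum to $S$, the platform can deliver to participant $i$ a model of any real size $y_i\in[s_i,S]$. Delivering size $s_i$ amounts to delivering nothing.

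**Definition 1 (Fine-Tuning).** With fine-tuning efficiency $\lambda\in[0,1]$, participant $i$ ends with a model of size
$$z_i=\max\{t_i,\;y_i+\lambda(t_i-s_i)\}.$$
An agent who stays out has $z_i=t_i$ and pays nothing.

The case $\lambda=0$ is the rule of [1]. All sizes lie in $[0,nm]$.

**Definition 2 (Quasi-Monotone Market).** The valuations have the form
$$v_i(z)=G_i(z_i)+\theta_i(z_{-i}),$$
where $G_i=F_i\circ Q$ for a continuous nondecreasing $F_i$, and $\theta_i$ is bounded and measurable. The market size is $M(z)=\sum_i v_i(z)$.

**Definition 3 (Market Growth Rate).** The market has growth rate $g\in(0,1)$ if, whenever $z\le z'$ coordinatewise,
$$M(z')-M(z)\ge g\sum_i\big[G_i(z_i')-G_i(z_i)\big].$$

Thus at most a fraction $b=1-g$ of private gains comes at the expense of rivals. This is a quantitative form of the growing-market assumption of [1], and it differs from the exponent used in their experiments.

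**Example 1.** Under linear externalities, $v_i=\sum_j\alpha_{ij}Q(z_j)$ with $\alpha_{jj}\ge 0$. The market has growth rate $g$ exactly when $\sum_i\alpha_{ij}\ge g\alpha_{jj}$ for every $j$.

### 2.2 Mechanism

A mechanism knows the market and maps reports to a distribution over delivered sizes $y$ and payments $p$. The utility of agent $i$ is $\mathbb E[v_i(z)-p_i]$.

**Definition 4 (Admissible Mechanism).** A mechanism is *admissible* if it has the following three properties.

- *Incentive compatibility (IC):* when the others report truthfully, no agent gains by under-reporting.
- *Individual rationality (IR):* when the others report truthfully, no agent prefers staying out to reporting truthfully.
- *Weak budget balance:* $\mathbb E\sum_i p_i\ge0$ at every type profile.

The allocation after an agent stays out is up to the designer, so our lower bounds allow all feasible threats.

**Definition 5 (Guarantee).** A mechanism has *guarantee* $\phi$ if, at every truthfully reported profile $t$ with total $T$,
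$$\mathbb E\,M(y)-M(t)\ge\phi\,\big[M(T,\dots,T)-M(t)\big].$$

Full pooling is efficient by Definition 3. So an admissible mechanism with guarantee $1$ is *desirable* in the sense of [1]. Let $\Phi$ be the supremum of all $\phi$ such that every $n$-agent quasi-monotone market with growth rate $g$ has an admissible mechanism with guarantee $\phi$.

### 2.3 Comparison with the Setting without Fine-Tuning

All our mechanisms modify MEP in the same way.

**Definition 6 (MEP with Rebates).** If any agent stays out, nothing is delivered or paid. Otherwise the platform draws sizes $y$ and rebates $\pi$ with
$$0\le\pi_i\le g\,[G_i(y_i)-G_i(s_i)],$$
and charges $p_i=v_i(y)-v_i(s)-\pi_i$.

**Lemma 1.** *MEP with rebates is IR and weakly budget-balanced for every realization of its randomness. When the others are truthful, the realized utility of agent $i$ exceeds $v_i(t)$ by the surplus*
$$[G_i(z_i)-G_i(t_i)]-[G_i(y_i)-G_i(s_i)]+\pi_i.\tag{1}$$

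*Proof.* The revenue is $M(y)-M(s)-\sum_i\pi_i$, which is nonnegative by Definition 3. If the others are truthful, then $z_{-i}=y_{-i}$ and $s_{-i}=t_{-i}$. The $\theta_i$ terms therefore cancel, which gives (1). Truthful reporting has surplus $\pi_i\ge0$, and staying out has surplus $0$. ∎

If every $\theta_i$ is nonincreasing, the shutdown is not needed for IR, because serving the remaining agents only hurts the absent one.

At $\lambda=0$ we have $G_i(z_i)-G_i(t_i)\le G_i(y_i)-G_i(s_i)$. Full pooling with zero rebates is then IC, as shown in [1, Theorem 1], and so $\Phi=1$. With fine-tuning this fails.

**Example 2.** Let $\lambda=1$ and $G_i(z)=z^2$, and let the others hold one unit in total. Under full pooling with zero rebates, type $1$ earns surplus $0$ by reporting truthfully. He earns $(4-1)-(1-0)=2$ by reporting $0$.

## 3 Quasi-monotone Externality Setting

In this section we construct the mechanisms. The platform delivers a model that falls short of the pooled size by a random amount. An increasing function is a mixture of step functions, so it suffices to make this lottery truthful for a single step at an arbitrary location.

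**Definition 7 (Shortfall Schedule).** A *shortfall schedule* consists of nondecreasing, right-continuous functions $W_0,\dots,W_m:\mathbb R\to[0,1]$ that vanish on negative numbers and satisfy
$$W_s(u+\lambda d)\le b\,W_s(u)+g\,W_{s+d}(u+d)\tag{2}$$
for all real $u$ and all integers $0\le s<s+d\le m$.

One can read (2) as a bet that loses $\lambda d$ with probability $b$ and wins $(1-\lambda)d$ with probability $g$. Its mean is $(g-\lambda)d$, which suggests why the threshold is $\lambda=g$.

**Lemma 2.** *A shortfall schedule yields an admissible mechanism with guarantee $\min_sW_s(0)$ in every quasi-monotone market with growth rate $g$.*

*Proof.* Draw a single $\omega$ uniformly from $(0,1)$. Let $\xi_i=\min\{u:W_{s_i}(u)\ge\omega\}$, with $\xi_i=\infty$ if there is no such $u$. Then $\Pr[\xi_i\le u]=W_{s_i}(u)$. Use MEP with rebates, where
$$y_i=\max\{s_i,\,S-\xi_i\},\qquad \pi_i=g\,[G_i(y_i)-G_i(s_i)].$$
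With probability at least $\min_sW_s(0)$, every agent receives the full model. The gain is never negative, so the guarantee follows. By Lemma 1, it remains to prove IC.

Fix an agent and drop his index. Let his type be $t$, his report $s=t-d$, and the others' total $R$. His surplus (1) is
$$G(z)-G(t)-b\,[G(y)-G(s)],\qquad z=\max\{t,\;s+R-\xi+\lambda d\}.$$
For $a>t$, put $u=s+R-a$. Then $\Pr[z\ge a]=W_s(u+\lambda d)$ and $\Pr[y\ge a]=W_s(u)$. Write both differences of $G$ as integrals against $dG(a)$, and discard the nonpositive contribution of $a\in(s,t]$. By (2), the expected surplus is at most
$$\int_{a>t}\big[W_s(u+\lambda d)-bW_s(u)\big]\,dG(a)\;\le\; g\int_{a>t}W_t(t+R-a)\,dG(a).$$
The right side is the expected surplus of truthful reporting. ∎

**Theorem 1.** *Every quasi-monotone market with growth rate $g$ has an admissible mechanism with guarantee*

*(a) $\big(\lambda(1-\lambda)/m\big)^{c}$, if $0<\lambda\le g$;*

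*(b) $\exp(-Im-O(\sqrt m))$, if $g<\lambda<1$;*

*(c) $g^m$, for every $\lambda$.*

*Proof.* We give a schedule for each part, specifying it on $u\ge0$. When checking (2), write $w=u+\lambda d$ and $w'=u+d$. We may assume $w\ge0$, since otherwise the left side is zero. Hence $w'=w+(1-\lambda)d\ge1-\lambda$.

**Part (a).** Here $0<c\le1$ and $\lambda^c=g$. Let $u_0=\lambda(1-\lambda)$ and
$$P(u)=\big(\max\{u,u_0\}/m\big)^c,\qquad W_s(u)=P(\min\{u,s\}).$$
If $u\ge s$, then $W_s(w)=W_s(u)\le W_{s+d}(w')$, and (2) holds. If $u<s$, then $W_{s+d}(w')=P(w')$ and $W_s(w)\le P(w)$. Two cases remain.

*Case 1: $u<0$.* Both $w$ and $u_0$ are at most $\lambda w'$. Thus $P(w)\le\lambda^cP(w')=gP(w')$.

*Case 2: $0\le u<s$.* For all real $d\ge0$,
$$(u+\lambda d)^c\le b\,u^c+g\,(u+d)^c.$$
Indeed, the two sides agree at $d=0$. Since $c\le1$ and $u+\lambda d\ge\lambda(u+d)$, their derivatives in $d>0$ satisfy
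$$c\lambda(u+\lambda d)^{c-1}\le c\lambda^c(u+d)^{c-1}.$$
Together with $u_0^c=bu_0^c+gu_0^c$, this gives $P(w)\le bP(u)+gP(w')$.

The guarantee is $P(0)$, as claimed.

**Part (b).** Set
$$\eta=\frac1{\sqrt m},\qquad \bar d=\frac{\ln(1/g)}{I},\qquad L=\bar d+\frac{\ln(1/g)}{(1-\lambda)\eta},\qquad J=I+\frac{\eta\bar d}{2},$$
and let
$$\psi(u)=-\frac\eta2\big(\max\{L-u,0\}\big)^2,\qquad W_s(u)=\exp\big(-J(m-s)+\psi(u)\big).$$
After division by $W_s(w)$, inequality (2) becomes
$$1\le b\,\mathbf 1[u\ge0]\,e^{\psi(u)-\psi(w)}+g\,e^{Jd+\psi(w')-\psi(w)}.\tag{3}$$

*Case 1: $d\ge\bar d$.* The last term is at least $1$, because $\psi$ is nondecreasing and $ge^{Jd}\ge1$.

*Case 2: $d<\bar d$ and $u<0$.* Then $0\le w<w'<\bar d$. On $[0,\bar d]$ the slope of $\psi$ is at least $\ln(1/g)/(1-\lambda)$, and $w'-w\ge1-\lambda$. Again the last term is at least $1$.

*Case 3: $d<\bar d$ and $u\ge0$.* Apply the inequality $X+Y\ge\big(\frac{X}{1-\lambda}\big)^{1-\lambda}\big(\frac Y\lambda\big)^{\lambda}$. The logarithm of the right side of (3) is then at least
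$$-\lambda I+\lambda Jd+\big[(1-\lambda)\psi(u)+\lambda\psi(w')-\psi(w)\big].$$
We have $w=(1-\lambda)u+\lambda w'$, and $\psi(u)+\eta u^2/2$ is convex. So the bracket is at least $-\eta\lambda(1-\lambda)d^2/2$. The whole expression is therefore at least
$$\lambda I(d-1)+\lambda\eta d(\bar d-d)/2\ge0.$$

The guarantee is $\exp(-Jm-\eta L^2/2)=\exp(-Im-O(\sqrt m))$.

**Part (c).** Take $W_s(u)=g^{m-s}$. Then $W_s(w)\le gW_{s+d}(w')$, and the guarantee is $g^m$. ∎

## 4 Market Growth Rate

We now show that no mechanism does substantially better. Given a continuous nondecreasing function $G$, consider two markets, each with a set $B$ of *buyers*.

- In the *one-buyer market*, $B=\{1\}$, $v_1=G(z_1)$, $v_2=-bG(z_1)$, and all other valuations are zero.
- In the *symmetric market*, every agent is a buyer and $v_i=G(z_i)-\frac b{n-1}\sum_{j\ne i}G(z_j)$.

In both markets $M(z)=g\sum_{i\in B}G(z_i)$, so the growth rate is $g$. Both can be realized with any learning curve by taking $F=G\circ Q^{-1}$.

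A mechanism might finance one agent's rent from the others, or single out an apparent deviator. The next lemma handles both possibilities by summing over many profiles. Let $e_i$ denote the $i$-th unit vector.

**Lemma 3.** *Consider either market. Let $Z<T_0<\dots<T_K$ be integers with $K\ge1$, and put $d_k=T_k-T_{k-1}$. Suppose that $G=0$ on $[0,Z]$, that $G(T_0)>0$, and that for some $r>1$,*
$$G(y+\lambda d_k)\ge r\,G(y)\qquad\text{for all }1\le k\le K\text{ and }y\le T_{k-1}.\tag{4}$$
*Let $A_0,\dots,A_K$ be nonempty sets of type profiles, those in $A_k$ having total $T_k$, such that*

*(i) $s+d_ke_i\in A_k$ whenever $s\in A_{k-1}$ and $i\in B$;*

*(ii) $T_k-t_j\le Z$ whenever $t\in A_k$ and $v_j\not\equiv0$.*

*Then the guarantee of any admissible mechanism satisfies*
$$\phi\le\frac{|A_K|}{|A_0|}\cdot\frac{G(T_K)}{G(T_0)}\cdot\frac{r-b}{r-1}\left(\frac g{r-b}\right)^K.$$

*Proof.* At least two agents have nonzero valuations, so (ii) implies that every type in these profiles is at most $Z$. Thus $M(t)=0$. Moreover, if an agent with a nonzero valuation stays out, (ii) implies that every model has size at most $Z$. So every agent's outside option is $0$, whatever the platform threatens. By IR, the truthful utilities $U_i(t)$ are nonnegative.

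Define
$$V_k=\sum_{t\in A_k}\sum_{i\in B}U_i(t),\qquad Y_k=\sum_{t\in A_k}\sum_{i\in B}\mathbb E\,G(y_i(t)).$$
By budget balance, total utility is at most expected welfare. Hence $0\le V_k\le gY_k$.

Take $s\in A_{k-1}$ and $i\in B$. At the profile $s+d_ke_i$, buyer $i$ can report $s_i$. His payment and his rivals' models are then the same as at $s$, while his own model has size at least $y_i(s)+\lambda d_k$. By IC and (4),
$$U_i(s+d_ke_i)\ge U_i(s)+(r-1)\,\mathbb E\,G(y_i(s)).$$
Sum over $s$ and $i$. For each $i$, the map $s\mapsto s+d_ke_i$ is injective, and the omitted terms of $V_k$ are nonnegative. Therefore
$$V_k\ge V_{k-1}+(r-1)Y_{k-1}.$$
This gives $V_1\ge(r-1)Y_0$. Using $Y_{k-1}\ge V_{k-1}/g$, it also gives $V_k\ge\frac{r-b}gV_{k-1}$. Hence
$$gY_K\ge(r-1)\Big(\frac{r-b}g\Big)^{K-1}Y_0.$$
Finally, feasibility gives $Y_K\le|B|\,|A_K|\,G(T_K)$, and the guarantee gives $Y_0\ge\phi\,|B|\,|A_0|\,G(T_0)$. ∎

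**Theorem 2.** *Put $(\Delta,C)=(m,1)$ for the one-buyer market and $(\Delta,C)=(\lfloor m/3\rfloor,2^{n-1})$ for the symmetric market, and assume $\Delta\ge2$. For each market and each case below, there is a function $G$ for which every admissible mechanism has guarantee at most*

*(a) $C\Big(\dfrac{3}{\lambda(1-\lambda)^2\Delta}\Big)^{c}$, if $0<\lambda<1$;*

*(b) $O(Ce^{-I\Delta})$, if $g<\lambda\le1$.*

*Proof.* We first construct the sets $A_k$ for any totals with $Z<T_0<\dots<T_K\le Z+\Delta$.

In the one-buyer market, take $Z=m$ and $A_k=\{(T_k-m,\,m,\,0,\dots,0)\}$. Conditions (i) and (ii) hold, and $|A_K|/|A_0|=1$.

In the symmetric market, take $Z=(n+1)\Delta$. Let $A_k$ consist of all integer profiles with total $T_k$ whose entries are all at least $\Delta$. Their entries are at most $3\Delta\le m$, and (i) and (ii) hold. We have
$$|A_k|=\binom{T_k-n\Delta+n-1}{n-1},\qquad \Delta<T_k-n\Delta\le2\Delta,$$
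so $|A_K|/|A_0|\le2^{n-1}$. It remains to choose the totals and the curve.

**Part (a): a staircase with widening steps.** Let $d_0=1$ and $d_{k+1}=\lceil(d_k+1)/\lambda\rceil$. Put $T_{-1}=Z$ and $T_k=T_{k-1}+d_k$. Since
$$d_{k+1}+\frac2{1-\lambda}\le\frac1\lambda\Big(d_k+\frac2{1-\lambda}\Big),$$
we have $d_k\le3\lambda^{-k}/(1-\lambda)$, and so $T_K-Z\le3\lambda^{-K}/(1-\lambda)^2$.

Let $K$ be the largest integer with $3\lambda^{-K}/(1-\lambda)^2\le\Delta$. Then
$$g^K=(\lambda^K)^c<\Big(\frac3{\lambda(1-\lambda)^2\Delta}\Big)^c.\tag{5}$$
If $K\le0$, the claimed bound exceeds $1$ and there is nothing to prove.

Otherwise, let $G$ vanish on $[0,Z]$. For $k=0,\dots,K$, let it rise linearly to $r^k$ on $[T_{k-1},T_{k-1}+1]$ and stay there until $T_k$. Let it be constant afterwards.

Condition (4) is trivial for $y\le Z$. If $y\in(T_{j-1},T_j]$ with $0\le j<k$, then $G(y)\le r^j$ and
$$y+\lambda d_k\ge T_{j-1}+\lambda d_{j+1}\ge T_j+1.$$
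Thus $G(y+\lambda d_k)\ge r^{j+1}$, which proves (4). Lemma 3 gives
$$\phi\le C\,\frac{r-b}{r-1}\Big(\frac{gr}{r-b}\Big)^K.$$
The right side tends to $Cg^K$ as $r\to\infty$. Since (5) is strict, a large finite $r$ proves the claim.

**Part (b): an exponential curve.** For $\kappa>0$, let
$$G(z)=\max\{e^{\kappa(z-Z)}-1,\,0\},\qquad T_k=Z+1+k,\qquad K=\Delta-1.$$
Condition (4) holds with $r=e^{\lambda\kappa}$, and $G(T_K)/G(T_0)\le e^{\kappa K}/(1-e^{-\kappa})$. Lemma 3 gives
$$\phi\le\frac{C\,(r-b)}{(1-e^{-\kappa})(r-1)}\left(\frac{ge^\kappa}{e^{\lambda\kappa}-b}\right)^{\Delta-1}.$$
If $g<\lambda<1$, choose $e^{\lambda\kappa}=b/(1-\lambda)$, which exceeds $1$. The base of the power is then
$$\frac g\lambda\Big(\frac b{1-\lambda}\Big)^{(1-\lambda)/\lambda}=e^{-I}.$$
If $\lambda=1$, the bound tends to $Cg^{\Delta-1}$ as $\kappa\to\infty$, so a large finite $\kappa$ suffices. ∎

**Corollary 1 (Phase Transition).** *For every $n\ge2$,*
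$$\Phi=\Theta(m^{-c})\quad\text{if }0<\lambda\le g,\qquad\qquad \ln\Phi=-Im+O(\sqrt m)\quad\text{if }g<\lambda<1.$$
*For fixed $n$, the worst case over symmetric markets is also $\Theta(m^{-c})$ in the first range, and it is $e^{-\Theta(m)}$ in the second.*

*Proof.* Combine Theorems 1 and 2. ∎

The next corollary shows that the failure already occurs in the linear setting of [1].

**Corollary 2.** *Fix $n\ge2$, $\lambda\in(0,1]$, $g\in(0,1)$ and $\varepsilon>0$. For all large $m$, there is a bounded, strictly increasing learning curve $Q$ with $Q(0)=0$ such that, under the valuations*
$$v_i=Q(z_i)-\frac{1-g}{n-1}\sum_{j\ne i}Q(z_j),$$
*no admissible mechanism has guarantee $\varepsilon$.*

*Proof.* For large $m$, Theorem 2 gives a symmetric market in which every guarantee is at most $\varepsilon/2$. Replace $G(z)$ by $G(z)+\delta z$. All valuations change by $O(\delta)$ uniformly on $[0,nm]^n$. Each of the finitely many inequalities in the proof of Lemma 3 therefore acquires an error of $O(\delta)$, with constants depending on the instance. For small $\delta$, the bound remains below $\varepsilon$. Rescale the new curve to lie below $1$, and extend it beyond $nm$ as a bounded, strictly increasing function. ∎

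A mechanism for real-valued types restricts to any grid. So no constant guarantee is possible for real-valued types either.

## 5 Diminishing Returns

The curves in Section 4 are far from concave. We now measure how much non-concavity a market can tolerate.

**Definition 8 (Diminishing-Returns Ratio).** The market has ratio $\rho\in(0,1]$ if, for all $i$ and all $0\le z\le z'\le z'+h\le nm$,
$$G_i(z+h)-G_i(z)\ge\rho\,[G_i(z'+h)-G_i(z')].$$

Concave functions have ratio $1$.

**Theorem 3.** *Let*
$$\sigma=\min\{1,\rho/b\}^{1/m},\qquad \phi^*=\Big(\frac g{1-b\sigma}\Big)^m.$$
*For every $\lambda$, every quasi-monotone market with growth rate $g$ and ratio $\rho$ has an admissible mechanism with guarantee $\phi^*$. For $\lambda=1$ and every $n\ge2$, there is such a market in which no admissible mechanism does better.*

*Proof.* For $k\ge1$ and $0<r<b^{-k}$, define
$$\Psi_k(r)=\Big(\frac{1-br^{1/k}}g\Big)^k,$$
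and set $\Psi_0(1)=1$. For $k\ge1$, the function $\Psi_k$ is decreasing and $\Psi_k(1)=1$. The map $x\mapsto\ln(1-be^x)$ is concave, so Jensen's inequality gives
$$\Psi_j(r)\,\Psi_1(r')\le\Psi_{j+1}(rr')\qquad(0<r\le1,\ 0<r'<1/b),\tag{6}$$
where $r=1$ if $j=0$. Taking $r'=1$ shows that $\Psi_k(r)$ is nondecreasing in $k$ for $r\le1$.

**The mechanism.** Fix an agent with value function $G$, and let $R$ be the others' total report. For a report $k$, put
$$\gamma_k=G(k+R)-G(k),\qquad \mu_k=\min_{0\le j\le k}\gamma_j,\qquad \tau_k=\max\{\mu_k,\,b\gamma_k\},$$
and
$$x_k=\phi^*\,\Psi_k(\mu_k/\tau_k),$$
reading $0/0$ as $1$. Since $\mu_k\ge\rho\gamma_k$, the argument of $\Psi_k$ lies in $[\sigma^m,1]$. Since $\Psi_m(\sigma^m)=1/\phi^*$, we get $\phi^*\le x_k\le1$.

Draw one uniform $\omega\in(0,1)$ for all agents, and use MEP with rebates. An agent reporting $k$ receives the full model and the rebate $\gamma_k-\tau_k\in[0,g\gamma_k]$ if $\omega\le x_k$. Otherwise he receives no model and no rebate. Everyone is served with probability at least $\phi^*$, which gives the guarantee.

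**Incentive compatibility.** Suppose type $k$ reports $j<k$. His final size is at most $k+R$ if he is served, and it is $k$ otherwise. By (1), it suffices to prove
$$x_j(\gamma_k-\tau_j)\le x_k(\gamma_k-\tau_k).\tag{7}$$
This is immediate if $\gamma_k=0$. So assume $\gamma_k>0$, which implies $\mu_k>0$. We claim that for every $\gamma\ge\mu_k/b$,
$$x_j(\gamma-\tau_j)\le\phi^*g\gamma\,\Psi_k\Big(\frac{\mu_k}{b\gamma}\Big).\tag{8}$$
The claim is trivial if $\gamma\le\tau_j$. Otherwise $\gamma-\tau_j=g\gamma\,\Psi_1(\tau_j/(b\gamma))$. By (6) and $\mu_j\ge\mu_k$,
$$\Psi_j\Big(\frac{\mu_j}{\tau_j}\Big)\Psi_1\Big(\frac{\tau_j}{b\gamma}\Big)\le\Psi_{j+1}\Big(\frac{\mu_j}{b\gamma}\Big)\le\Psi_{j+1}\Big(\frac{\mu_k}{b\gamma}\Big)\le\Psi_k\Big(\frac{\mu_k}{b\gamma}\Big),$$
which proves (8).

*Case 1: $b\gamma_k\ge\mu_k$.* Then (8) with $\gamma=\gamma_k$ is exactly (7).

*Case 2: $b\gamma_k<\mu_k$.* Then $\tau_k=\mu_k$ and $x_k=\phi^*$. At $\gamma=\mu_k/b$, inequality (8) reads
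$$x_j(\gamma-\tau_j)\le\phi^*(\gamma-\mu_k).$$
Since $x_j\ge\phi^*$, this remains true when $\gamma$ is lowered to $\gamma_k$, which gives (7).

**The lower bound.** Let $\lambda=1$. We may assume $\rho<b$, since otherwise $\phi^*=1$. Put
$$\gamma_0=\rho=b\sigma^m,\qquad \gamma_k=\sigma^{m-k}\quad(1\le k\le m).$$
Consider the one-buyer market in which $G(0)=0$ and $G$ has slope $\gamma_k$ on $[k,k+1]$ for $0\le k\le m$, and slope $1$ afterwards. All slopes lie in $[\rho,1]$, so the market has ratio $\rho$.

Fix an admissible mechanism. At the profile $(k,1,0,\dots,0)$, let $x_k=\mathbb E[y_1-k]\in[0,1]$, and let $U_k$ be the buyer's utility minus $G(k)$. The expected gain from collaboration is $gx_k\gamma_k$, out of a possible $g\gamma_k$.

By staying out, agent 1 obtains $G(k)$ and agent 2 obtains $-bG(k)$. Thus IR and budget balance give
$$0\le U_k\le gx_k\gamma_k.$$
Type $k$ can report $k-1$ and add one unit by fine-tuning, so
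$$U_k\ge U_{k-1}+x_{k-1}(\gamma_k-\gamma_{k-1}).$$
For $k=1$, this yields $U_1/\gamma_1\ge(1-b\sigma)x_0$. For $k\ge2$, using $x_{k-1}\ge U_{k-1}/(g\gamma_{k-1})$, it yields
$$\frac{U_k}{\gamma_k}\ge\Big(\sigma+\frac{1-\sigma}g\Big)\frac{U_{k-1}}{\gamma_{k-1}}=\frac{1-b\sigma}g\cdot\frac{U_{k-1}}{\gamma_{k-1}}.$$
Since $U_m/\gamma_m\le g$, we conclude that $x_0\le\phi^*$. The guarantee is at most $x_0$. ∎

**Corollary 3.** *Let $\lambda=1$, and consider quasi-monotone markets with growth rate $g$.*

1. *Every such market with ratio $\rho$ has a desirable mechanism if and only if $\rho\ge1-g$. In that case the mechanism can be deterministic.*
2. *For $\rho<1-g$, the optimal guarantee decreases to $\big(\rho/(1-g)\big)^{(1-g)/g}$ as $m\to\infty$.*
3. *With no restriction on returns, $\Phi=g^m$.*

*Proof.* We have $\phi^*=1$ exactly when $\rho\ge b$, and then the mechanism serves everyone with certainty. For $\rho<b$, we have $1/\phi^*=\Psi_m(\rho/b)$. This is nondecreasing in $m$, and it tends to $(b/\rho)^{b/g}$ because $1-\sigma=\ln(b/\rho)/m+O(m^{-2})$. Finally, letting $\rho\to0$ in Theorem 3 gives $\Phi\le g^m$, and Theorem 1(c) gives the reverse inequality. ∎

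## References

[1] M. Chen, Y. Liu, W. Shen, Y. Shen, P. Tang and Q. Yang. Mechanism design for multi-party machine learning. arXiv:2001.08996, 2020.

[2] M. Colin-Mourre, F. Garrido-Lucero and P. Loiseau. Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108, 2026.

[3] S. Kong, Y. Li and H. Zhou. Incentivizing federated learning. arXiv:2205.10951, 2022.

[4] S. Brânzei, C. Orlandi and G. Yang. Sharing information with competitors. arXiv:1809.10637, 2018.

[5] S. Yang and K. Kandasamy. Pairwise exchanges of freely replicable goods with negative externalities. arXiv:2603.12403, 2026.

[6] N. Tsoy and N. Konstantinov. Strategic data sharing between competitors. arXiv:2305.16052, 2023.

[7] R. H. L. Sim, Y. Zhang, M. C. Chan and B. K. H. Low. Collaborative machine learning with incentive-aware model rewards. In *ICML*, 2020.

[8] D. Krähmer and R. Strausz. Unidirectional incentive compatibility. *Journal of Economic Theory*, article 106051, 2025.

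[9] R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2):265–281, 1983.

[10] W. Samuelson. Bargaining under asymmetric information. *Econometrica*, 52(4):995–1005, 1984.

[11] A. Kuhnle, J. D. Smith, V. G. Crawford and M. T. Thai. Fast maximization of non-submodular, monotonic functions on the integer lattice. In *ICML*, 2018.

[12] L. E. Dubins and L. J. Savage. *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill, 1965.
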